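# How Much Can Heterogeneity Help in Federated Best-Arm Identification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the federated best-arm identification problem of Mitra, Pappas, and Hassani, in which $N$ clients hold disjoint sets of $m$ arms. They showed that one round of communication suffices when certain arm-heterogeneity indices are at most $1$, at a sample cost governed by the local gaps. They asked for lower bounds, and for the best performance under a fixed communication budget. We determine the optimal trade-off between samples, rounds, and heterogeneity. On instances with global complexity at most $H$ and indices at most $\sigma\le1$, an $R$-round algorithm with confidence $1-\delta$ needs $\Omega(H\,\Gamma\log(1/\delta))$ pulls, for an explicit function $\Gamma$ of $(N,m,\sigma,R)$. We give an algorithm that matches this bound up to a universal constant for small $\delta$, and up to $O(\log(Nm))$ in general. At $\sigma=1$ the overhead is $\Gamma=N^{1/(2^R-1)}$, and in one round it is $N$ however heterogeneous the instances are. For small $\delta$, centralized sample-complexity is reached after $\log_2\big(1+\frac{\log N}{\log(2/\sigma)}\big)\pm O(1)$ rounds.

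## 1 Introduction

Differences between clients are usually an obstacle in federated learning. Mitra, Pappas, and Hassani [1] identified a problem in which they are useful. The arms of a stochastic bandit are divided among clients, each client can sample only its own arms, and a server must find the best arm overall. Their algorithm `Fed-SEL` has each client find its locally best arm, and then compares these arms through the server. If gaps within arm-sets are no larger than the gaps separating the best arm-set from the others, a single round of communication is enough.

This saving has a price. A client whose two best arms are nearly tied works hard to separate them, even when both are far from optimal. A centralized learner would discard both early, since its cost depends on the gaps to the *globally* best arm [2, 3]. The authors of [1] point out this discrepancy. They also leave open the derivation of lower bounds and the study of a fixed communication budget. This leads to our question.

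*With $R$ rounds and a given level of heterogeneity, how close can a federated algorithm come to the centralized sample-complexity?*

### 1.1 Contributions

Let there be $N$ clients with $m$ arms each. Let $\sigma\in(0,1]$ bound the arm-heterogeneity indices of [1], so that smaller $\sigma$ means more heterogeneity. Put $\Gamma=N$ if $R=1$. For $R\ge2$, put $q=2^{R-2}$ and

$$
\Gamma=\max\Big\{1,\ \min\Big\{N^{\frac1{4q-1}},\ \big(N\sigma^{2q-2}\big)^{\frac1{3q}},\ \big(Nm\,\sigma^{2q}\big)^{\frac1{3q-1}}\Big\}\Big\}.\tag{1}
$$

• **Lower Bound:** Every $R$-round algorithm loses a factor $\Omega(\Gamma)$ in sample-complexity (Theorem 1). This holds with unlimited message lengths, shared randomness, and fully adaptive local sampling. The constant is independent of all parameters, including $R$.

• **Matching Algorithm:** We develop `Fed-PILOT`, which attains the lower bound up to a universal constant at high confidence, and up to one logarithmic factor otherwise (Theorem 2).

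• **The Value of Heterogeneity:** Formula (1) shows when heterogeneity starts to help and by how much. It also determines, up to an additive constant, the number of rounds needed to match a centralized learner (Corollary 1).

### 1.2 Related Work

• **Federated and Collaborative Bandits:** The closest work is [1], which gives upper bounds only. We know of no earlier round–sample lower bound for its model, and of no lower bound involving its indices. The federated problems in [4, 5, 6] rank an arm by its mean averaged over clients. In collaborative exploration [7, 8], every agent can pull every arm and the cost is parallel time. Tao, Zhang, and Zhou [8] obtain overhead $\tilde O(N^{1/R})$ there with $N$ agents, and show that polylogarithmic overhead needs $\Omega(\log N/\log\log N)$ rounds. A doubly logarithmic term appears in the round complexity of collaboratively finding several top arms [9]. Like [8, 9], we use hierarchical hard instances. Our clients, however, decide for themselves when to stop, so the argument must control where a shared budget is spent.

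• **Limited Adaptivity:** Batched algorithms fix their pulls at the start of each round [10]. With $n$ arms and a fixed budget, they need $\Omega(\log n/\log\log n)$ rounds for polylogarithmic overhead [8]. A similar number of passes is needed in streaming with a known smallest gap [11]. When the complexity is known, constantly many batches give order-optimal *expected* cost as $\delta\to0$ [12], with an additive term of about $n$ times the complexity. Following [1], we instead require the sample bound to hold with probability $1-\delta$.

• **Techniques:** The exponent $1/(2^R-1)$ is familiar from deterministic maximum finding with parallel comparisons [13, 14]. Choosing a pivot from a random sample goes back to [15], and subsampling arms under a known complexity is used in [16]. Our local routine is a variant of UCB-E [3]. The change-of-measure step in our lower bound is standard [17].

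## 2 Problem Formulation

There are $N\ge2$ clients. Client $i$ can sample only the arms in $\mathcal A_i$. These sets are disjoint and have $m\ge2$ arms each, and we write $n=Nm$. Arm $\ell$ yields independent rewards in $[0,1]$ with mean $r_\ell$. The best arm $a^*$ is unique, has mean $r^*$, and belongs to client $i^*$. Let $g_i\ge0$ be the difference between the two largest means in $\mathcal A_i$. For an instance $\nu$, define

$$
\mathsf H(\nu)=\sum_{\ell\ne a^*}\frac1{(r^*-r_\ell)^2},\qquad
\sigma(\nu)=\max_{i\ne i^*}\ \frac{\max\{g_{i^*},g_i\}}{r^*-\max_{\ell\in\mathcal A_i}r_\ell}.
$$

Thus $\sigma(\nu)$ is the largest of the indices $\sigma_{i^*i},\sigma_{ii^*}$ of [1, Definition 1]. The one-round condition of [1, Corollary 1] is $\sigma(\nu)\le1$. Let $\mathcal I(H,\sigma)$ be the class of instances with $\mathsf H(\nu)\le H$ and $\sigma(\nu)\le\sigma$.

In a *round*, the server first sends a message to each client. Each client then pulls its arms adaptively, stops when it chooses, and sends a message back. Messages are unrestricted, and all parties share randomness. An $R$-round algorithm outputs an arm at the server after round $R$.

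**Problem 1 (Identification in $R$ Rounds).** Find the least integer $T=T_R(H,\sigma,\delta)$ for which some $R$-round algorithm has the following guarantee on every instance in $\mathcal I(H,\sigma)$: with probability at least $1-\delta$, it outputs $a^*$ and the clients make at most $T$ pulls in total.

The algorithm may depend on $H$, $\sigma$, and $\delta$. Throughout, $\sigma\in(0,1]$, $\delta\in(0,1/10]$, and $L=\log(1/\delta)$. The letter $C$ denotes universal constants that may change from line to line.

For $R\ge2$, we will use another description of (1). Define

$$
\Psi(K)=\max\Big\{K^{4q-1},\ \frac{K^{3q}}{\sigma^{2q-2}},\ \frac{K^{3q-1}}{m\sigma^{2q}}\Big\}
=\frac{K^{3q-1}M^q}{\min\{m,M/K\}},\quad\text{where } M=\max\{K,\sigma^{-2}\}.\tag{2}
$$

Then $\Gamma$ is the least $K\ge1$ with $\Psi(K)\ge N$.

## 3 Federated Identification with Pilot Rounds

If the clients knew $r^*$, each could stop once its arms were seen to lie below $r^*$. Our algorithm therefore uses $R-1$ *pilot rounds* to find a good threshold $\theta\le r^*$, and searches for the best arm only in the last round.

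**Example:** Take $R=2$ and $K=N^{1/3}$, and ignore logarithms. Only $O(K)$ clients need more than $H/K$ pulls to see that they lie below $r^*$. Invite $N/K$ random clients and allow each $H/K$ pulls, at a total cost of $KH$. Their reports locate a threshold below $r^*$ that all but $O(K)$ of the $N$ clients fall below cheaply. In the second round, the remaining clients spend at most $H$ pulls each.

---

**Algorithm 1: Local routine** with arms $Z$, threshold $\theta$, arm cap $c$, total cap $D$, and parameter $\lambda$

1. A *block* consists of $\lceil\lambda H/n\rceil$ fresh pulls of one arm. After $j$ blocks with empirical mean $\hat r_\ell(j)$, arm $\ell$ has index $I_\ell(j)=\hat r_\ell(j)+2\sqrt{n/(Hj)}$. Set $I_\ell(0)=\infty$.
2. An arm of $Z$ is *eligible* if its index is at least $\theta$ and it has received fewer than $\lfloor c\rfloor$ blocks.
3. While some arm is eligible and fewer than $\lfloor D\rfloor$ blocks have been used, give a block to an eligible arm of largest index.

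---

**What a client reports:** Think of each arm's rewards for the round as drawn in advance, and let $j_\ell(x)=\inf\{j\ge1:I_\ell(j)<x\}$. Fix $x\ge\theta$. No arm with index below $x$ is pulled while an eligible arm has index at least $x$. Hence, unless the total cap intervenes first,

$$
\text{the run reaches a state in which each }\ell\in Z\text{ has received exactly }\min\{\lfloor c\rfloor,j_\ell(x)\}\text{ blocks.}\tag{3}
$$

Given a *charge* $b\ge c$, define

$$
\tau_\ell(x)=\begin{cases}j_\ell(x)&\text{if } j_\ell(x)\le c,\\ b&\text{otherwise,}\end{cases}
\qquad Y(x)=\min\Big\{D,\sum_{\ell\in Z}\tau_\ell(x)\Big\}.\tag{4}
$$

If the state in (3) is reached, the client knows every $\tau_\ell(x)$. Otherwise $Y(x)=D$. So a single run determines the non-increasing function $Y$ on all of $[\theta,\infty)$.

**Parameters:** We may assume $\sigma\ge n^{-1/2}$, since raising $\sigma$ to this value enlarges the class without changing $\Gamma$. Let $K=\Gamma$, $M=\max\{K,\sigma^{-2}\}$, and $\mu=\min\{m,M/K\}$. For $d\ge2$, let $k_d=2^{d+1}(K^3M)^{2^{d-2}}/K$. Set

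$$
(c_1,b_1,B_1)=\Big(\min\Big\{\frac nK,10\sigma^2n\Big\},\frac nK,\frac nK\Big),\qquad
(c_d,b_d,B_d)=\Big(\frac n{k_d},\frac n{k_d},\frac{\mu n}{k_d}\Big)\quad(d\ge2).\tag{5}
$$

---

**Algorithm 2: `Fed-PILOT`**

*Phase I: Finding a threshold.* Start with $\theta=0$. For $d=R-1,\dots,1$, run one round as follows.

1. Let $(c,b,B)=(c_d,b_d,B_d)$ and $\Lambda=L+d+2$. Put
$$p=\min\{1,\Lambda b/n\},\quad p_1=\min\{1,\Lambda B/n\},\quad p_2=p/p_1,\quad s=pn/b,\quad\lambda=\log(13n)+\Lambda/s.$$
2. The server broadcasts $\theta$ and invites each client independently with probability $p_1$.
3. An invited client $i$ puts each of its arms in $Z_i$ independently with probability $p_2$. It runs Algorithm 1 on $Z_i$ with caps $c$ and $D=p_2B$, and reports the function $Y_i$ in (4).
4. The server forms $\hat F=p^{-1}\sum_{i\text{ invited}}Y_i$. It replaces $\theta$ by $\inf\{x\ge\theta:\hat F(x)\le72n\}$ if this set is non-empty.

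*Phase II: Finding the best arm.*

5. The server broadcasts $\theta$. Every client runs Algorithm 1 on all its arms with $c=D=41n$ and $\lambda=\log(13n)+L$.
6. Client $i$ reports its most-pulled arm, and the smallest value $u_i$ that its largest index took during the run. The server outputs the arm reported by a client with largest $u_i$.

---

**Remark 1.** Heterogeneity enters through $c_1$. No arm outside $\mathcal A_{i^*}$ should need more than $10\sigma^2n$ blocks to fall below $r^*$. An arm that does not fall below $x$ within this many blocks can therefore be charged the full amount $b_1$ without being sampled further.

## 4 The Optimal Trade-off

### 4.1 Main Results

**Theorem 1 (Lower Bound).** There are universal constants $C_0,C$ such that, for all $R\ge1$ and $H\ge C_0\max\{n,\sigma^{-2}\}$,

$$T_R(H,\sigma,\delta)\ \ge\ C^{-1}\,H\,\Gamma\,\log(1/\delta).$$

The condition on $H$ is necessary up to its constant, since $\mathcal I(H,\sigma)$ is empty unless $H\ge\max\{n-1,\sigma^{-2}\}$.

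**Theorem 2 (Upper Bound).** Let $R\ge1$ and $H\ge n$. On every instance in $\mathcal I(H,\sigma)$, with probability at least $1-\delta$, `Fed-PILOT` outputs $a^*$ after $R$ rounds and at most

$$C\,H\,\Gamma\,\big(L+\min\{L,n\}\log n\big)$$

pulls. When run with $\sigma=1$, it has this guarantee on all instances with $\mathsf H(\nu)\le H$.

The bounds always agree up to a factor $O(\log n)$. For $L\ge n\log n$, they give $T_R=\Theta(H\,\Gamma L)$ with universal constants. The proofs are in Appendices A and B.

**Corollary 1.** Let $H$ be as in Theorem 1, and let $R^*=\log_2\big(1+\frac{\log N}{\log(2/\sigma)}\big)$. If $L\ge n\log n$, then $\lceil R^*\rceil+2$ rounds suffice for $O(HL)$ pulls. Conversely, for any $\delta\le1/10$ and $A\ge4$, a guarantee of $AHL$ pulls requires $R\ge R^*-\log_2\log_2A-O(1)$.

*Proof.* If $R=\lceil R^*\rceil+2$, then $\Psi(2)\ge(2/\sigma)^{q-1}\ge N$, so $\Gamma\le2$. For the converse, Theorem 1 gives $\Gamma\le A'$ with $A'=CA\ge2$. If $R\ge2$, then

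$$N\le\Psi(A')\le(A'^4\sigma^{-2})^q\le(2/\sigma)^{2^R\log_2A'}.$$

The resulting bound on $N$ also holds for $R=1$, where $N\le A'$. Hence $2^{R^*}\le1+2^R\log_2A'$. ∎

### 4.2 Discussion

The first few overheads are as follows, with values below $1$ read as $1$.

| $R$ | $\Gamma$ |
|---|---|
| 1 | $N$ |
| 2 | $\min\{N^{1/3},\ \sigma\sqrt{Nm}\}$ |
| 3 | $\min\{N^{1/7},\ (N\sigma^2)^{1/6},\ (Nm\sigma^4)^{1/5}\}$ |
| 4 | $\min\{N^{1/15},\ (N\sigma^6)^{1/12},\ (Nm\sigma^8)^{1/11}\}$ |

• **(Price of One Round)** No refinement of `Fed-SEL` can keep its one-round guarantee and have sample-complexity of the global order. A factor $N$ is lost for every $\sigma$, even if $H$ is known.

• **(Benefit of Heterogeneity)** For $R\ge2$, heterogeneity does not change $\Gamma$ as long as $\sigma^{-2}\le N^{1/(2^R-1)}$. Stronger heterogeneity gives polynomial gains, but large arm-sets can delay them by a round. For example, if $m\ge N$ and $\sigma=N^{-1/2}$, the overheads for one, two, and three rounds are $N$, $N^{1/3}$, and $1$.

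• **(Benefit of Local Steps)** With no heterogeneity assumption, $O(\log\log N)$ rounds give overhead $O(\log n)$. Batched algorithms need $\Omega(\log n/\log\log n)$ rounds for this [8]. Letting clients adapt and stop locally thus saves exponentially in rounds.

**Remark 2.** By Markov's inequality, Theorem 1 also gives a lower bound of $\Omega(H\Gamma)$ on the worst-case expected number of pulls of any $R$-round algorithm with error probability at most $1/20$.

**Proof Sketch for Theorem 1:** We draw nested random sets of clients $S_0\supset S_1\supset\dots\supset S_R=\{i^*\}$, whose means rise by random steps. At the start of round $t$, the height of $S_{t-1}$ is uncertain by several steps. A client in $S_t$ therefore cannot tell that it is one step above the rest of $S_{t-1}$. If clients sample heavily at its height, there is a comparable chance that most of $S_{t-1}$ sits at such a height and exceeds the budget. If they do not, $S_t$ receives only its proportional share of the pulls, and its own height remains uncertain in round $t+1$.

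## 5 Conclusion and Future Work

We determined how rounds, arm-heterogeneity, and arm-set size govern the total sample-complexity of federated best-arm identification. Several questions remain.

- At moderate confidence, our bounds differ by a factor $O(\log n)$.
- `Fed-PILOT` is given $H$ and $\sigma$. A sample budget determines which $H$ to use, but we do not know whether $\Gamma$ is attainable without a bound on $\sigma$.
- We have not optimized message lengths or treated Byzantine clients.

## Appendix A: Proof of Theorem 1

Fix an algorithm that meets the guarantee of Problem 1 with budget $T$. The proof has four steps.

- **Step 1:** We settle the case of bounded $\Gamma$ (Lemma 1).
- **Step 2:** We construct a random instance in $\mathcal I(H,\sigma)$ (Lemmas 2 and 3).
- **Step 3:** We define a reference law under which the algorithm fails with probability at least $1/4$ (Lemma 4).
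- **Step 4:** We bound the divergence of the reference law from the true law (Lemma 5).

All arms will be Bernoulli. We write $\mathrm{kl}$ for the Bernoulli divergence and use

$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le6(x-y)^2\qquad\text{for }y\in[1/4,3/4].\tag{6}$$

Put $g=2/\sqrt H$.

**Lemma 1.** $T\ge HL/200$.

*Proof.* Give two arms of client $1$ the means $(\frac12,\frac12-g)$ in one instance and $(\frac12,\frac12+g)$ in another. Give every other arm mean $0$. Both instances have $\mathsf H\le H/4+4n\le H$ and $\sigma(\nu)\le2g\le\sigma$, provided $C_0$ is large.

Execute the clients of each round one after another, and cut the run off before pull $T+1$. The event that the run finishes and outputs the first arm has probability at least $1-\delta$ in the first instance and at most $\delta$ in the second. The chain rule, data processing, and (6) give $24g^2T\ge\mathrm{kl}(1-\delta,\delta)\ge L/2$. ∎

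We may now assume $\Gamma\ge1024$. For the rest of this appendix, set

$$K=\lfloor\Gamma/128\rfloor\ge8,\qquad M=\max\{K,\sigma^{-2}\},\qquad\mu=\min\{\lfloor m/2\rfloor,\lfloor M/K\rfloor\}.$$

Then $1\le\mu\le M/K$ and $3\mu\ge\min\{m,M/K\}$. Define integers $N_R,\dots,N_0$ by

$$N_R=1,\quad N_{R-1}=K,\quad N_{R-2}=K^2\lceil M/\mu\rceil,\quad N_{t-1}=16^{R-t}K\mu N_t^2\ \ (1\le t\le R-2),\tag{7}$$

omitting terms with a negative subscript.

**Lemma 2.** $N_0\le N$.

*Proof.* For $R=1$, we have $N_0=K\le N$. For $R\ge2$, let $z_t=16^{R-t+1}K\mu N_t$. Then $z_{R-2}\le2^{13}K^3M$, and $z_{t-1}=z_t^2$ for $1\le t\le R-2$. By (2),

$$N_0\le\frac{z_{R-2}^{\,q}}{3K\mu}\le2^{13q}\,\Psi(K).$$

Each of the three terms of $\Psi$ has degree at least $2q$ in $K$, and $\Psi(\Gamma)=N$ because $\Gamma>1$. Hence $\Psi(K)\le128^{-2q}N=2^{-14q}N$. ∎

We now increase $N_0$ to $N$. Each $N_t$ is still at least its value in (7), and $N_{t-1}\ge KN_t$ for all $t$.

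**The random instance.** Let $w_0=1$, and $w_t=2^{R-t}$ for $1\le t\le R-1$, so that $\sum_t1/w_t\le2$. For $0\le t\le R-1$, put

$$\varepsilon_t=\sqrt{8w_t\max\{\mu N_t,M\}/H}.$$

Let $S_0=[N]$, and let $S_t$ be a uniformly random $N_t$-element subset of $S_{t-1}$. Write $S_R=\{i^*\}$. Independently, draw uniform variables $U_t\in\{0,\dots,8w_t-1\}$, $\pi\in[\mu]$, and $J\in\{0,1\}$. Define heights

$$\varphi_0=\tfrac12,\qquad\xi_t=\varphi_t+U_t\varepsilon_t,\qquad\varphi_{t+1}=\xi_t+\varepsilon_t.$$

Every client has $\mu$ pairs of arms, and its remaining arms have mean $0$. A pair *at height $x$* has means $(x,x-g)$. The heights are assigned as follows.

- For $t\le R-2$, a client in $S_t\setminus S_{t+1}$ has all its pairs at height $\xi_t$.
- A client in $S_{R-1}$ has all pairs other than pair $\pi$ at height $\varphi_{R-1}$. Its pair $\pi$ is at height $\varphi_R$ if the client is $i^*$, and at height $\xi_{R-1}$ otherwise.
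- Finally, if $J=1$, the second arm in pair $\pi$ of client $i^*$ is raised by $2g$.

Thus $J$ decides which arm of that pair is globally best.

Let $D_t=2g+\sum_{j=t}^{R-1}8w_j\varepsilon_j$, so that $\varphi_R-\varphi_t+2g\le D_t$. From $j=1$ onward, each summand is at most half the previous one. Therefore

$$D_t^2\le C\,8^{R-t}\mu N_t/H\ \ (1\le t\le R-2),\qquad D_{R-1}^2\le CM/H\ \ (R\ge2),\qquad D_R^2=16/H.\tag{8}$$

Here we used $\mu N_t\ge M$ for $t\le R-2$, and $\mu K\le M$.

**Lemma 3.** If $C_0$ is large enough, all paired arms have means in $[1/4,3/4]$, and the instance belongs to $\mathcal I(H,\sigma)$.

*Proof.* We have $\mu N\le n$ and $M\le\max\{N,\sigma^{-2}\}$. If $R\ge3$, then also $8^{R-1}\mu N_1\le N$ by (7). So (8) shows that $D_0=8\varepsilon_0+D_1$ satisfies $D_0^2\le C\max\{n,\sigma^{-2}\}/H\le1/16$. All paired means are within $D_0$ of $1/2$, which proves the first claim.

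The partner of the best arm contributes $g^{-2}=H/4$ to $\mathsf H$. Unpaired arms contribute at most $4n<H/4$. For $t\le R-2$, the paired arms of $S_t\setminus S_{t+1}$ have gaps at least $\varepsilon_t$. The remaining paired arms lie in $S_{R-1}$ and have gaps at least $\varepsilon_{R-1}$. Together these contribute at most $\sum_t2\mu N_t/\varepsilon_t^2\le H/2$. Hence $\mathsf H<H$.

Every local gap is at most $g$, and every arm outside $\mathcal A_{i^*}$ is at least $\varepsilon_{R-1}>g/\sigma$ below $r^*$. Hence $\sigma(\nu)<\sigma$. ∎

Both inequalities are strict, and the probability of success within $T$ pulls is continuous in the means. The proof therefore also covers algorithms that are guaranteed only when all means are distinct.

By averaging, fix the algorithm's randomness so that it fails on the random instance with probability at most $\delta$. Also stop any client that reaches $T+1$ pulls in a round. This affects only runs that have already failed.

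**The reference law.** Define the *round-$t$ profile of height $x$* for a client as follows. For $t<R$, all its pairs are at height $x$. For $t=R$, pair $\pi$ is at height $x$ and the other pairs are at height $\varphi_{R-1}$. In the true instance, every client in $S_{t-1}\setminus S_t$ has the round-$t$ profile of height $\xi_{t-1}$.

Under the true law $\mathbb P$, all rewards come from the random instance. Under the reference law $\mathbb Q$, the instance is drawn in the same way, but *in round $t$ the clients in $S_t$ receive rewards from the round-$t$ profile of height $\varphi_t$*. All other clients receive their true rewards.

Let $\mathcal G_t$ be generated by the observations before round $t$, the sets $S_0,\dots,S_{t-1}$, and the variables $U_0,\dots,U_{t-2}$, together with $\pi$ if $t=R$. Given $\mathcal G_t$, let $e_i(x)$ be the expected number of pulls that client $i$ would make in round $t$ with the round-$t$ profile of height $x$. Call $x$ *expensive* in round $t$ if

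$$\sum_{i\in S_{t-1}}e_i(x)>16(T+1).$$

Under both laws, we execute round $t$ in three stages.

1. Run the clients outside $S_t$. If they make more than $T$ pulls, halt with outcome *overflow*.
2. If $\varphi_t$ is expensive, halt with outcome *abort*.
3. Run the clients in $S_t$.

If the run never halts in this way, its outcome is *complete* and the server outputs an arm. From now on, $\mathbb P$ and $\mathbb Q$ denote the joint laws of the hidden variables and this stopped run.

Let $\mathcal E$ be the event of an overflow, or of a complete run with a wrong output. Under $\mathbb P$, the stopped run is part of an actual run, and $\mathcal E$ implies failure. Thus $\mathbb P(\mathcal E)\le\delta$.

Under $\mathbb Q$, the rounds before $t$ do not involve $U_{t-1}$ or $S_t$. Consequently,

$$\text{under }\mathbb Q\text{ and given }\mathcal G_t,\ \ U_{t-1}\text{ and }S_t\subset S_{t-1}\text{ are uniform and independent.}\tag{9}$$

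Likewise, $\pi$ is independent of the run through round $R-1$, and $J$ is independent of the entire run and of the other hidden variables.

**Lemma 4.** $\mathbb Q(\mathcal E)\ge1/4$.

*Proof.* Condition on $\mathcal G_t$, and suppose round $t$ is reached. This fixes $\varphi_{t-1}$ and the set of expensive heights. By (9), $\xi_{t-1}$ and $\varphi_t$ are uniform on two progressions of $8w_{t-1}$ points that share all but one point. Hence

$$\mathbb Q(\varphi_t\text{ expensive}\mid\mathcal G_t)\le\mathbb Q(\xi_{t-1}\text{ expensive}\mid\mathcal G_t)+\frac1{8w_{t-1}}.\tag{10}$$

Condition further on a value of $U_{t-1}$ for which $\xi_{t-1}$ is expensive. Before drawing $S_t$, generate an independent run at height $\xi_{t-1}$ for every $i\in S_{t-1}$, and let its length be $(T+1)X_i$. Use these runs for the clients that fall outside $S_t$.

The variables $X_i\in[0,1]$ are independent, and their sum has mean $v>16$. By Chebyshev's inequality, $\sum_iX_i>8$ except with probability at most $4/v\le1/4$. By (9) and Markov's inequality, $S_t$ carries more than half of this sum with probability at most $2N_t/N_{t-1}\le1/4$. So round $t$ overflows with probability at least $1/2$.

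Combining this with (10) and summing over the rounds gives

$$\mathbb Q(\text{abort})\le2\,\mathbb Q(\text{overflow})+\tfrac14.$$

Since $J$ is independent of the run, a complete run has a wrong output with probability at least $1/2$. Therefore

$$1\le3\,\mathbb Q(\text{overflow})+\mathbb Q(\text{complete})+\tfrac14\le3\,\mathbb Q(\mathcal E)+\tfrac14.\qquad∎$$

**Lemma 5.** $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C(T+1)/(KH)$.

*Proof.* The two laws use the same prior and the same halting rules. They differ only in the rewards of stage 3. By the chain rule, the divergence is the $\mathbb Q$-expectation of the sum of the divergences of the stage-3 pulls.

Stage 3 of round $t$ is executed only if $\varphi_t$ is not expensive. Condition on $\mathcal G_t$ and $U_{t-1}$, and average $\sum_{i\in S_t}e_i(\varphi_t)$ over $S_t$ using (9). The expected number of pulls in this stage is then at most $16(T+1)N_t/N_{t-1}$. The true and reference means differ by at most $D_t$, so each pull contributes at most $6D_t^2$ by (6). We now apply (7) and (8).

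For $t\le R-2$, round $t$ contributes at most

$$C(T+1)\frac{8^{R-t}\mu N_t^2}{N_{t-1}H}\le\frac{C(T+1)}{KH}\,2^{-(R-t)}.$$

For $t=R-1\ge1$, the means differ only on pair $\pi$. Since $\pi$ is independent of the run so far, this pair receives at most a $1/\mu$ fraction of the expected pulls. The contribution is at most

$$C(T+1)\frac{KM}{N_{R-2}\,\mu H}\le\frac{C(T+1)}{KH}.$$

For $t=R$, the contribution is at most $C(T+1)/(N_{R-1}H)\le C(T+1)/(KH)$. Summing over $t$ proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 4, data processing, and $\delta\le1/10$,

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathrm{kl}(\tfrac14,\delta)\ge L/4-0.563\ge L/200.$$

Lemma 5 now gives $T+1\ge KHL/C$. Since $K\ge\Gamma/256$, and $T\ge1$ by Lemma 1, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

We use the parameters of Section 3. We first describe the cost of a threshold by a deterministic function. We then show that each pilot round estimates this function, and finally add up the costs.

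Define

$$h_\ell(x)=\max\Big\{1,\frac n{H(x-r_\ell)_+^2}\Big\}\in[1,\infty],\qquad
F_{a,B}(x)=\sum_{i=1}^N\min\Big\{B,\sum_{\ell\in\mathcal A_i}\min\{a,h_\ell(x)\}\Big\}.$$

The function $F_{a,B}$ is continuous and non-increasing, and it is at most $n$ for large $x$. Directly from the definition,

$$F_{a,B}=F_{a,\min\{B,ma\}},\qquad F_{a',B'}\le\max\{1,a'/a,B'/B\}\,F_{a,B}.\tag{11}$$

Since $\mathsf H(\nu)\le H$, we have $g_{i^*}\ge H^{-1/2}$. So every arm outside $\mathcal A_{i^*}$ has gap at least $1/(\sigma\sqrt H)$. Using $\sigma^2n\ge1$, we obtain

$$\sum_{\ell\ne a^*}h_\ell(r^*)\le2n,\qquad h_\ell(r^*)\le\sigma^2n\quad\text{for }\ell\notin\mathcal A_{i^*}.\tag{12}$$

This is our only use of heterogeneity. For $\sigma=1$, (12) follows from $\mathsf H(\nu)\le H$ alone. Note also that $F_{a,B}(r^*)\le3n$ whenever $B\le n$.

Let $\rho(j)=\sqrt{n/(Hj)}$. Call arm $\ell$ *accurate* in a round if $|\hat r_\ell(j)-r_\ell|\le\rho(j)$ for all $1\le j\le41n$. These events are independent across arms. By Hoeffding's inequality,

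$$\sum_\ell\Pr(\ell\text{ is inaccurate})\le82n^2e^{-2\lambda}.\tag{13}$$

**Lemma 6.** Let $\ell$ be accurate. If $j_\ell(x)\le41n$, then $j_\ell(x)\ge h_\ell(x)$. If $10h_\ell(x)\le41n$, then $j_\ell(x)\le10h_\ell(x)$.

*Proof.* For $1\le j\le41n$, we have $r_\ell+\rho(j)\le I_\ell(j)\le r_\ell+3\rho(j)$. So $I_\ell(j)<x$ forces $\rho(j)<x-r_\ell$, which gives the first claim. For the second, $j=\lfloor9h_\ell(x)\rfloor+1\le10h_\ell(x)$ satisfies $3\rho(j)<x-r_\ell$. ∎

Fix a pilot round and condition on the past. By (5), $c\le b\le B\le n$, and either $c=b$ or $c=10\sigma^2n$. For $0<a\le b$, define

$$\tilde F_a(x)=\frac1p\sum_{i\text{ invited}}\min\Big\{p_2B,\sum_{\ell\in Z_i}\min\{a,h_\ell(x)\}\Big\}.$$

**Lemma 7.** For fixed $x$, each of the events $\tilde F_a(x)>2F_{a,B}(x)+n$ and $\tilde F_a(x)<F_{a,B}(x)/8-n$ has probability at most $e^{-\Lambda}$.

*Proof.* If $p=1$, then $\tilde F_a=F_{a,B}$. Otherwise $s=\Lambda$. Let $\beta=p_2B/b$. Then $\beta\ge1$, and either $\beta=1$ or $p_1=1$. Draw $Z_i$ for every client, invited or not, and set

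$$V_i=\frac1b\sum_{\ell\in Z_i}\min\{a,h_\ell(x)\},\qquad X_i=\mathbf 1\{i\text{ invited}\}\min\{\beta,V_i\},\qquad z_i=\min\{\beta,\mathbb EV_i\}.$$

Then $\sum_iX_i=(p/b)\tilde F_a(x)$ and $p_1\sum_iz_i=(p/b)F_{a,B}(x)$, while $(p/b)n=\Lambda$. By independence and Markov's inequality, it suffices to prove

$$\mathbb Ee^{X_i}\le e^{2p_1z_i},\qquad\mathbb Ee^{-X_i}\le e^{-p_1z_i/8}.$$

Since $V_i$ is a sum of independent $[0,1]$-valued variables, $\mathbb Ee^{V_i}\le e^{2\mathbb EV_i}$ and $\mathbb Ee^{-V_i}\le e^{-\mathbb EV_i/2}$.

If $p_1=1$, the first bound follows from $\mathbb Ee^{X_i}\le\min\{e^\beta,\mathbb Ee^{V_i}\}$. If $\beta=1$, it follows from $X_i\in[0,1]$ and $\mathbb EX_i\le p_1z_i$.

For the second bound, $1-e^{-\min\{\beta,V_i\}}\ge(1-e^{-\beta})(1-e^{-V_i})$ gives

$$\mathbb Ee^{-X_i}\le1-p_1(1-e^{-\beta})(1-e^{-z_i/2}).$$

If $z_i\le2$, the right side is at most $1-p_1(1-e^{-1})^2z_i/2\le e^{-p_1z_i/8}$. If $z_i>2$, then $\beta>2$ and so $p_1=1$. The right side is then at most $2e^{-z_i/2}\le e^{-z_i/8}$. ∎

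**Lemma 8.** Suppose a pilot round starts with $\theta\le r^*$. With probability at least $1-4e^{-\Lambda}$, the new threshold $\theta'$ satisfies $\theta'\le r^*$ and $F_{b,B}(\theta')\le600n$, and the number of pulls in the round is at most

$$40\,\lambda sH\cdot\frac bn\Big(1+\frac{F_{c,B}(\theta)}n\Big).\tag{14}$$

*Proof.* The sum in (13) is at most $e^{-\Lambda/s}$. By independence, the probability that $s$ or more arms are inaccurate is at most $(e^{-\Lambda/s})^{\lceil s\rceil}\le e^{-\Lambda}$. Assume that fewer are. Each $\tau_\ell$ lies in $[0,b]$, so these arms together affect $\hat F$ by at most $sb/p=n$. We apply Lemma 7 three times.

*The threshold stays below $r^*$.* Let $\ell\notin\mathcal A_{i^*}$ be accurate. If $10h_\ell(r^*)\le c$, Lemma 6 gives $\tau_\ell(r^*)\le10h_\ell(r^*)$. Otherwise (12) forces $c=b$, and again $\tau_\ell(r^*)\le b<10h_\ell(r^*)$. Hence $\tau_\ell(r^*)\le10\min\{b,h_\ell(r^*)\}$. Client $i^*$ contributes at most $B/p_1\le n$ to $\hat F$. By Lemma 7,

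$$\hat F(r^*)\le10\tilde F_b(r^*)+2n\le10(6n+n)+2n=72n.$$

So $\theta'\le r^*$.

*The threshold rises enough.* If $F_{b,B}(\theta)\le600n$, the claim follows from $\theta'\ge\theta$. Otherwise, fix $x>\theta$ with $F_{b,B}(x)=600n$. By Lemma 6, every accurate arm has $\tau_\ell(x)\ge\min\{b,h_\ell(x)\}$. By Lemma 7,

$$\hat F(x)\ge\tilde F_b(x)-n\ge73n.$$

Since $\hat F$ is non-increasing, $\theta'\ge x$, and so $F_{b,B}(\theta')\le600n$.

*The round is cheap.* An invited client uses at most $\min\{p_2B,\sum_{\ell\in Z_i}\min\{c,j_\ell(\theta)\}\}$ blocks. By Lemmas 6 and 7, the total number of blocks is at most

$$10p\tilde F_c(\theta)+sc\le p\big(20F_{c,B}(\theta)+11n\big).$$

A block has at most $2\lambda H/n$ pulls, and $p=sb/n$. This gives (14). ∎

*Proof of Theorem 2.* We treat the two phases in turn.

**Phase I.** Suppose $R\ge2$. By (2), $k_R\ge K^{3q-1}M^q=\mu\Psi(K)\ge\mu N$. Hence $F_{b_R,B_R}(0)\le NB_R\le n$. Apply Lemma 8 to the pilot rounds in order. The total failure probability is at most $\sum_{d\ge1}4e^{-L-d-2}<\delta/2$. Outside this event, the round with index $d$ starts with

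$$\theta\le r^*,\qquad F_{b_{d+1},B_{d+1}}(\theta)\le600n.$$

For $d\ge2$, (11) gives

$$\frac{b_d}n\Big(1+\frac{F_{c_d,B_d}(\theta)}n\Big)\le C\,\frac{k_{d+1}}{k_d^2}=CK2^{-d}.$$

For $d=1$, we have $c_1\le10n/M=80K^2b_2$ and $\min\{B_1,mc_1\}\le10\mu n/M=80K^2B_2$. So (11) gives $F_{c_1,B_1}(\theta)\le CK^2n$, and the same factor is at most $CK$.

A round with $b<1$ makes no pulls. In any other round, $s=\min\{n/b,\Lambda\}\le\min\{n,\Lambda\}$, and therefore

$$\lambda s\le(d+3)\big(L+\min\{L,n\}\log(13n)\big).$$

Since $\sum_d(d+3)2^{-d}$ converges, the costs (14) add up to at most $CHK(L+\min\{L,n\}\log n)$.

At the end of Phase I, $\theta\le r^*$ and $F_{n/K,n/K}(\theta)\le600n$. By (11),

$$F_{n,n}(\theta)\le600Kn.\tag{15}$$

For $R=1$, we have $\theta=0$ and $K=N$, so (15) holds trivially.

**Phase II.** By (13), all arms are accurate in the last round with probability at least $1-\delta/2$. Assume this. Lemma 6 and (12) give $\sum_{\ell\ne a^*}j_\ell(r^*)\le20n$.

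By (3), every client $i\ne i^*$ reaches a state in which all its indices are below $r^*$. Thus $u_i<r^*$. The index of $a^*$ always exceeds $r^*\ge\theta$, so $u_{i^*}>r^*$ and client $i^*$ uses all $41n$ blocks. That client stops pulling any other arm once its index is below $r^*$. Hence $a^*$ receives at least $21n$ blocks, and the server outputs it.

Finally, by Lemma 6 and (15), the number of blocks in Phase II is at most

$$\sum_i\min\Big\{41n,\ 10\sum_{\ell\in\mathcal A_i}h_\ell(\theta)\Big\}\le41F_{n,n}(\theta)\le CKn.$$

These blocks contain at most $CHK(L+\log n)$ pulls. Adding the two phases and recalling that $K=\Gamma$ completes the proof. ∎
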